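# The Exact DoS Duration Threshold of Attack-Unaware Linear Algorithms for Distributed Optimization with Nonconvex Local Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much Denial-of-Service (DoS) a linear distributed optimization algorithm can withstand. The local costs have curvature in $[-\ell,L]$, their average is $\mu$-strongly convex, and $\ell$ is no larger than the other bounds allow. All agents run the same linear time-invariant law, of any finite order, on each coordinate. An attack only deletes the coupling terms, and the law is not tuned to the length of attack bursts. Let $\chi=L(\mu+\ell)/(\mu(L+\ell))$, and let attacks occupy a fraction $1/T_a$ of the time. On every fixed, strongly connected, weight-balanced digraph, and for every bound on the attack frequency, exponential convergence with dimension-independent constants is achievable if $T_a(T_a+1)/2>\chi$ and impossible if $T_a(T_a+1)/2<\chi$. For quadratic costs in dimension at least two, the threshold for closed-loop stability is $T_a^2=\chi$. An explicit algorithm works above each threshold, also over balanced Markovian digraphs with strongly connected union when attacks are sufficiently infrequent.

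## I. Introduction

In distributed optimization, a team of agents minimizes a sum of private costs by exchanging information with neighbors. A DoS attack interrupts this exchange. The usual analysis finds a decay rate $\lambda_a$ between attacks and a growth rate $\lambda_b$ during attacks. It then certifies convergence if attacks are infrequent and occupy a fraction $1/T_a$ of the time, with $T_a>1+\lambda_b/\lambda_a$. Feng and Hu [1] state such a condition for heterogeneous linear agents over random digraphs. A condition of this kind concerns one algorithm and one pair of Lyapunov functions. It does not say how far a better design can lower the threshold.

We answer this question for the architecture of the time-based algorithm in [1], whose agents keep optimizing alone during an attack. The answer is governed by the nonconvexity of the local costs. The theory in [1] assumes that they are strongly convex, but the first cost in its simulation has negative curvature at the origin. Negative curvature can drive an isolated agent away exponentially fast, and we show that no design in this architecture can make that escape arbitrarily slow relative to the convergence.

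### A. Related Literature Review

*Distributed Optimization Under Attacks:* the frequency and duration model is that of De Persis and Tesi [2]. Sufficient conditions for particular algorithms with convex local costs appear in [1], [3], [4]. Nonconvex local costs are treated without attacks in [5], [6]. We know of no earlier threshold that is optimal over a class of algorithms in this setting.

*Limits of Linear Gradient Methods:* conformal-mapping arguments for gain margins give optimal rates on quadratics [7], and Lemma 3(1) adapts that idea. The best rate of the heavy-ball flow on strongly convex functions is due to Aujol, Dossal and Rondepierre [8], with smooth sharp examples in [9]. We borrow their damping and decay estimate, together with gradient tracking [10]. Constructing a hard nonlinearity by multiplier duality is due to Kharitenko and Scherer [11]. Finite sums of spirals serve this purpose for the heavy-ball method in [12], and the interpolation step follows [13]. These works concern attack-free systems. Our additional ingredients are a sharp relation between decay and growth for all linear laws, and a construction that makes one network trajectory realize both rates alternately.

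### B. Main Contributions

(1) On any fixed, strongly connected, balanced digraph, no algorithm in the class has a dimension-independent exponential guarantee when $T_a(T_a+1)/2<\chi$.

(2) On the same digraphs, when $T_a^2<\chi$, planar quadratic costs already destabilize every algorithm in the class that is exact without attacks. Algorithms built on the gradient flow fail whenever $T_a<1+\ell/\mu$.

(3) An algorithm with four states per coordinate matches the two thresholds involving $\chi$. With $\ell=L$, it tolerates a duty cycle of order $\sqrt{\mu/L}$, against at most $\mu/L$ for gradient-flow designs. With convex local costs, every duty cycle below one can be tolerated.

## II. Preliminaries and Problem Formulation

### A. Notation

Let $\mathcal F(m,M)$ be the set of differentiable $f$ for which $f-\frac m2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-f$ are convex. We identify $\mathbb C^m$ with $\mathbb R^{2m}$, with $\langle x,y\rangle=\operatorname{Re}(x^*y)$. We write $\partial=d/dt$ and omit Kronecker products with identity matrices where no confusion arises.

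### B. Random Communication Network

There are $N\ge2$ agents. The Laplacian at time $t$ is $\mathcal L(t)=\mathcal L_{r(t)}$, where $r(t)$ is a finite Markov chain with transition rates $\gamma_{pp'}$.

**Assumption 1:** The chain is irreducible, each digraph is weight-balanced, and their union is strongly connected.

A *fixed digraph* is the case of a single mode.

### C. Heterogeneous Linear Multi-Agent Model

Agent $i$ obeys $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i\in\mathbb R^q$. As in [1], $(A_i,B_i)$ is controllable, and there are matrices satisfying $B_iU_i=A_iX_i$, $B_iW_i=X_i$ and $C_iX_i=I$. The agent tracks a reference $\varrho_i$ through
$$u_i=-K_ix_i-(U_i-K_iX_i)\varrho_i+W_i\dot\varrho_i. \tag{1}$$
For $\tilde x_i=x_i-X_i\varrho_i$, this gives
$$\dot{\tilde x}_i=(A_i-B_iK_i)\tilde x_i,\qquad y_i=\varrho_i+C_i\tilde x_i. \tag{2}$$

**Assumption 2:** Each $f_i\in\mathcal F(-\ell,L)$, and $\bar f=\frac1N\sum_if_i\in\mathcal F(\mu,L)$, where $0<\mu<L$ and $\ell\ge0$.

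If $\ell>0$, we take $\ell\le(N-1)L-N\mu$. This loses nothing, because $f_i=N\bar f-\sum_{j\ne i}f_j$ always has curvature at least $N\mu-(N-1)L$. Let $\theta^*$ minimize $\bar f$, and put
$$\chi=\frac{L(\mu+\ell)}{\mu(L+\ell)},\qquad T^\star=\frac{\sqrt{1+8\chi}-1}{2}. \tag{3}$$

### D. DoS Attack Model

Let $\sigma(t)=0$ during attacks and $\sigma(t)=1$ otherwise. Attacks may depend causally on the chain and the states. Let $N_a(t',t)$ count the attacks starting in $[t',t)$, and let $|\Xi_a(t',t)|$ be the attacked time in that interval. For some $T_a>1$, $T_f>0$ and $T_0,N_0\ge0$, we require
$$N_a(t',t)\le N_0+\frac{t-t'}{T_f},\qquad |\Xi_a(t',t)|\le T_0+\frac{t-t'}{T_a}. \tag{4}$$

### E. Main Objective

**Definition 1:** A *linear algorithm* applies, in each of the $q$ coordinates, the law
$$\dot\xi_i=A\xi_i+Bg_i+\sigma(t)\sum_j\mathcal L_{ij}(t)(D\xi_j+Eg_j),\qquad \varrho_i=C\xi_i,\qquad g_i=\nabla f_i(y_i). \tag{5}$$
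Here $A,D\in\mathbb R^{n_c\times n_c}$ and $B,E,C^T\in\mathbb R^{n_c}$, with $n_c$ arbitrary. The algorithm may require each coordinate of $\xi(0)$ to lie in a subspace $\mathcal X\subset\mathbb R^{Nn_c}$ that (5) preserves for all signals $g,\sigma,r$. Such initial states are *admissible*.

The time-based algorithm of [1], proportional-integral algorithms and continuous-time gradient tracking all have this form.

**Definition 2:** A linear algorithm is *$(T_a,T_f)$-resilient* if for all $T_0,N_0$ there are $\varsigma,\eta>0$ such that
$$\mathbb E\|y(t)-\mathbf 1\otimes\theta^*\|^2\le\varsigma e^{-2\eta t}\Big(\|\xi(0)\|^2+\sum_i\|\nabla f_i(0)\|^2\Big). \tag{6}$$
The bound must hold for all $q$, all costs satisfying Assumption 2, all attacks satisfying (4), and all admissible initial states with $\tilde x(0)=0$.

**Problem 1:** Find the infimum of the values $T_a$ for which a resilient linear algorithm exists.

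The design may use the network and $\mu,L,\ell,T_a,T_f$. Like the conditions in [1], it may not use $T_0$ or $N_0$.

## III. Exact Duration Thresholds Against DoS Attacks

Until Subsection C, the digraph is fixed and $\tilde x(0)=0$, so that $y_i=\varrho_i$. Define
$$d_\nu(s)=\det(sI-A-\nu D),\qquad n_\nu(s)=C\operatorname{adj}(sI-A-\nu D)(B+\nu E).$$
The matrix $A+\nu D+h(B+\nu E)C$ has characteristic polynomial $d_\nu-hn_\nu$. Write $d=d_0$, $n=n_0$ and $\phi=d/n$.

Call the algorithm *exact* if, without attacks and from $\xi(0)=0$, its outputs tend to $\theta^*$ for all scalar costs $f_i=\frac h2y^2+c_iy$ with $h\in[\mu,L]$. Resilient algorithms are exact.

**Lemma 1:** For an exact algorithm, $\phi(0)=0$, and $\phi(s)\in[\mu,L]$ implies $\operatorname{Re}s<0$. The function $\phi$ takes every negative value on $(0,\infty)$. Moreover, the set $\mathcal E$ of all zeros of the polynomials
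$$n,\qquad d'n-dn',\qquad d(-s)n(s)-n(-s)d(s),\qquad d_\nu n-n_\nu d\quad(\nu\in\operatorname{spec}\mathcal L\setminus\{0\})$$
is finite.

*Proof:* By linearity, we may let $c=(c_i)$ be a complex eigenvector of $\mathcal L$, with eigenvalue $\nu$. The output then has Laplace transform $n_\nu c/(s(d_\nu-hn_\nu))$.

For $c=\mathbf 1$, the limit is $-\mathbf 1/h$. Hence $n\not\equiv0$, $\phi(0)=0$, and all zeros of $\phi-h$ have negative real part. Such zeros exist because $\phi(\infty)=\infty$, so $\phi$ is neither constant nor even. For $\nu\ne0$, we have $\mathbf 1^Tc=0$ and the limit is zero, so $n_\nu/d_\nu\not\equiv n/d$.

Finally, on $[0,\infty]$ the function $\phi$ traces a path from $0$ to $\infty$ in the real projective line that avoids $\mu$. This path covers the negative axis. ∎

Suppose $\ell>0$. By Lemma 1, we can choose $0<\ell'<\ell$, $\mu<\mu'<L'<L$ and $b>0$ such that
$$\phi(b)=-\ell',\qquad b\notin\mathcal E,\qquad (N-1)L'-\ell'>N\mu'. \tag{7}$$
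The primed constants can be taken arbitrarily close to the unprimed ones. Let $\chi'$ be the corresponding value of $\chi$. An isolated agent with curvature $-\ell'$ can escape at rate $b$. The next two lemmas bound the rate of convergence in terms of $b$.

For $T>1$ and $\omega>0$, define
$$k_T(\omega)=\frac2\pi\Big(\frac{\omega}{1+\omega^2}-\frac{\omega}{T^2+\omega^2}\Big),\qquad m_t(\omega)=\frac{\cosh t+\mathrm i\omega\sinh t-e^{\mathrm i\omega t}}{\cosh t-1}.$$
The second function extends continuously to $t\in[-\infty,\infty]$, with $m_0=1+\omega^2$ and $m_{\pm\infty}=1\pm\mathrm i\omega$. We have $\operatorname{Re}m_t\ge1$, $k_T>0$, and
$$\int_0^\infty k_T\,d\omega=\frac2\pi\log T,\qquad \int_0^\infty k_T(\omega)\sin(\omega x)\,d\omega=\operatorname{sgn}(x)\big(e^{-|x|}-e^{-T|x|}\big). \tag{8}$$

**Lemma 2:** Let $M=\int m_t\,\mathsf p(dt)$ for a probability measure $\mathsf p$ on $[-\infty,\infty]$. Then
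$$\int_0^\infty k_T\arg M\,d\omega\le\log\frac{T+1}2.$$

*Proof:* We use the Spitzer–Baxter identity [14, Sec. XVIII.3]. If $S_j$ is a real random walk started at zero and $\tau=\min\{j\ge1:S_j>0\}$, then for $\beta>0$,
$$H(\beta):=1-\mathbb E[e^{-\beta S_\tau};\tau<\infty]=\exp\Big(-\sum_{j\ge1}\frac1j\mathbb E[e^{-\beta S_j};S_j>0]\Big). \tag{9}$$
The function $H$ is positive and concave, so $H(T+1)/H(2)\le(T+1)/2$.

By weak approximation and dominated convergence, we may assume that $\mathsf p$ has finite support in $\mathbb R\setminus\{0\}$. Fix $u>0$, and let $\mathsf N_t$ be independent Poisson variables with means $c_t=u\,\mathsf p(\{t\})/(\cosh t-1)$. Let $\upsilon$ be $e^{-u}$ times the law of $\sum_t(t\mathsf N_t-c_t\sinh t)$. Direct calculation gives
$$\int e^{\mathrm i\omega x}\,\upsilon(dx)=e^{-uM(\omega)},\qquad \int e^{-x}\,\upsilon(dx)=1.$$
Let the steps of $S_j$ be distributed as $-x$ under $e^{-x}\upsilon(dx)$. Since $\upsilon$ has mass below one, the series for $\log(1-e^{-uM})$ converges uniformly. By (8) and (9),
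$$\begin{aligned}\int_0^\infty k_T\arg(1-e^{-uM})\,d\omega&\le\sum_j\frac1j\int_{x<0}(e^x-e^{Tx})\,\upsilon^{*j}(dx)\\&=\sum_j\frac1j\mathbb E\big[e^{-2S_j}-e^{-(T+1)S_j};S_j>0\big]=\log\frac{H(T+1)}{H(2)}.\end{aligned}$$
Let $u\to0$ and apply dominated convergence. ∎

**Lemma 3:** Consider an exact algorithm with the choices (7). Let $T>1$ and $\lambda_0=b/(T-1)$.

(1) If $T^2<\chi'$, infinitely many $a$ satisfy $-\lambda_0<\operatorname{Re}a<0$ and $\phi(a)\in[\mu',L']$.

(2) If $T(T+1)/2<\chi'$, there are $\lambda\in(0,\lambda_0]$, $m\ge2$, a function $F\in\mathcal F(\mu',L')$ on $\mathbb C^m$, and a spiral $\bar Y(t)=e^{t\Omega}\bar Y(0)$ such that
$$\nabla F(\bar Y(t))=\phi(\Omega)\bar Y(t),\qquad F(e^{t\Omega}y)=e^{-2\lambda t}F(y)\qquad(t\in\mathbb R). \tag{10}$$
Here $\Omega$ is diagonal, its entries lie outside $\mathcal E$ and have real part $-\lambda$, and $\bar Y(0)$ is a unit vector with no zero entry.

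*Proof:* i) Suppose $\phi$ takes a value in $[\mu',L']$ on $\operatorname{Re}s>-\lambda_0$. By the open mapping theorem, it does so at infinitely many points $a$. Lemma 1 then gives (1). Choosing $a\notin\mathcal E$, $\Omega=aI_2$ and $F=\frac12\phi(a)\|y\|^2$ gives (2).

ii) Otherwise, the function
$$\Theta(\zeta)=(L'-\mu')\,\frac{\mu'-\phi(\lambda_0(\zeta-1))}{L'-\phi(\lambda_0(\zeta-1))}$$
is holomorphic on $\operatorname{Re}\zeta>0$ and omits $(-\infty,0]$. Its argument is a harmonic function bounded by $\pi$. Poisson's formula and the Cauchy–Riemann equations give
$$\frac d{dx}\log\Theta(x)=\frac4\pi\int_0^\infty\frac{x\omega\arg\Theta(\mathrm i\omega)}{(x^2+\omega^2)^2}\,d\omega.$$
Since $\Theta(T)/\Theta(1)=\chi'$, integration over $[1,T]$ yields
$$\log\chi'=\int_0^\infty k_T(\omega)\arg\Theta(\mathrm i\omega)\,d\omega. \tag{11}$$
By (8), $\chi'\le T^2$ in this case. This completes the proof of (1).

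iii) Continue with case ii). Discard the finitely many $\omega$ for which $\Theta(\mathrm i\omega)\in\{0,\infty\}$ or $\lambda_0(\mathrm i\omega-1)\in\mathcal E$. The functions
$$t\mapsto-\operatorname{Re}\big(\overline{\Theta(\mathrm i\omega)}\,m_t(\omega)\big)$$
generate a convex cone in $C([-\infty,\infty])$. Suppose it contains no strictly positive function. The Hahn–Banach theorem then gives a probability measure $\mathsf p$ with $\operatorname{Re}(\overline\Theta M)\ge0$ at all remaining $\omega$. Since $\arg\Theta-\arg M<3\pi/2$, we get $\arg\Theta\le\arg M+\pi/2$. By (11) and Lemma 2, $\chi'\le T(T+1)/2$, a contradiction.

Hence some finite combination, with weights $c_k>0$ and frequencies $\omega_k$, is positive. Repeating a frequency if necessary, we may assume it has $m\ge2$ terms.

iv) Put
$$p_k(t)=\sqrt{c_k}\,e^{(\mathrm i\omega_k-1)t},\qquad v_k(t)=-\Theta(\mathrm i\omega_k)p_k(t),\qquad R(t)=e^t\langle v(0),p(t)\rangle.$$
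With $c=(R(0)-R'(0))/2$, step iii) says that
$$ce^{-2t}-c-\langle v(0),p(t)-p(0)\rangle=e^{-t}\big[R(0)\cosh t+R'(0)\sinh t-R(t)\big]\ge0.$$
A time shift acts on $(p,v)$ by a rotation and a scaling, so the corresponding inequality holds for every pair of times. Therefore the closed convex function
$$\psi(p)=\sup_t\{ce^{-2t}+\langle v(t),p-p(t)\rangle\}$$
is finite at $p(t)$ and has subgradient $v(t)$ there. Define
$$F(y)=\tfrac{\mu'}2\|y\|^2+\min_p\big\{\psi(p)+\tfrac{L'-\mu'}2\|y-p\|^2\big\}.$$
Then $F\in\mathcal F(\mu',L')$. At $y=p(t)+v(t)/(L'-\mu')$, its gradient is $\mu'y+v(t)$.

Write $s_k=\lambda_0(\mathrm i\omega_k-1)$. At that point, $y_k=(L'-\mu')p_k/(L'-\phi(s_k))\ne0$ and $\mu'y_k+v_k=\phi(s_k)y_k$. Also, $F$ inherits the rotation and scaling symmetry of $\psi$. Rescaling time and normalizing the weights gives (10), with $\Omega=\operatorname{diag}(s_k)$. ∎

### A. Lower Bound for Non-Quadratic Costs

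We now have a slowly decaying motion $\bar Y$ and a growing motion $\bar Z(t)=e^{bt}(1,1)/\sqrt2$, whose cost is $F_b(Z)=-\frac{\ell'}2\|Z\|^2$. They occupy different coordinates, so it remains to pass amplitude from each to the other.

For every smooth vector signal $w$, the functions
$$\xi=\operatorname{adj}(\partial I-A)B\,w,\qquad y=n(\partial)w,\qquad g=d(\partial)w \tag{12}$$
solve $\dot\xi=A\xi+Bg$, $y=C\xi$. We say that a block of coordinates *follows* $\bar Y$ if its state is given by (12) with $w=n(\Omega)^{-1}\bar Y$. The same term applies to $\bar Z$, with $w=\bar Z/n(b)$, and to multiples and time shifts. A block that follows $0$ has zero state. All these states are admissible, since $\mathcal X$ contains every $e_i\otimes A^jB$.

Write $F^{[r]}(Y)=r^2F(Y/r)$, and let $Y^{(k)}$ denote the $k$th entry of $Y$.

**Lemma 4:** Fix a compact interval $J\subset(-1,0)$ of positive length and a number $\epsilon_0>0$. There is $t_0>0$ such that, for every small $\delta>0$, there are compactly supported functions $\Pi_a,\Pi_b$ with $O(\delta)$-Lipschitz gradients and the following properties.

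(1) The support of $\Pi_a$ lies in $\{Y^{(2)}\ne0,\ \|Y\|<2,\ \|Z\|<1\}$. An isolated agent with cost $F(Y)+F_b(Z)+\Pi_a(Y,Z)$ has a solution that follows $(\bar Y,0)$ before $[0,t_0]$ and $(\bar Y,\delta\bar Z)$ after it.

(2) The support of $\Pi_b$ lies in $\{\operatorname{dist}(Z,\bar Z(J))<\epsilon_0\}$. An isolated agent with cost $F_b(Z)+F^{[\delta]}(Y)+\Pi_b(Z,Y)$ has a solution that follows $(\bar Z,0)$ before $J$ and $(\bar Z,\delta\bar Y)$ after it. Throughout, $Z=\bar Z+O(\delta^2)$. At each $t\le0$, either $Y^{(2)}=0$ or $\|Y\|\ge\delta|\bar Y^{(1)}(0)|$.

Outside the stated time windows, $\nabla\Pi_a$ and $\nabla\Pi_b$ vanish along these solutions.

*Proof:* We prescribe the motion through (12) and then construct the cost. Let $e(t)$ be the required input $g(t)$ minus the gradient, at $y(t)$, of the cost without $\Pi$. Call $\int\langle e,\dot y\rangle dt$ the *work*.

i) Suppose the $Z$ block has $w=\bar Z/n(b)+\theta\varphi$, where $\varphi$ is smooth and compactly supported. Then $e=\theta(d+\ell'n)(\partial)\varphi$. Integration by parts shows that the work is $c_1\theta+c_2\theta^2$, where
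$$c_1=b\,\big(d(-b)+\ell'n(-b)\big)\int\langle\varphi,\bar Z\rangle dt.$$
Since $b\notin\mathcal E$, we can support $\varphi$ in any given interval and have $c_1\ne0$.

For (1), let $Y$ follow $\bar Y$. Let $\alpha$ rise smoothly from $0$ to $1$ on $[0,1]$, and support $\varphi$ in $(-1,0)$. For $t_0\ge2$, give the $Z$ block
$$w=\delta\big[\alpha\bar Z/n(b)+\theta\varphi(\cdot-t_0)\big].$$
The work is $\delta^2(c_0+c_1e^{bt_0}\theta+c_2\theta^2)$. For large $t_0$, it vanishes at a real $\theta$ independent of $\delta$.

For (2), give the $Y$ block $w=\delta\operatorname{diag}(\alpha_1,\alpha_2,\dots,\alpha_2)\,n(\Omega)^{-1}\bar Y$. Here $\alpha_1$ rises from $0$ to $1$ in the first half of $J$, and $\alpha_2$ does so in the second half. This gives the stated alternative for $Y$. Give the $Z$ block $w=\bar Z/n(b)+\theta\varphi$, with $\varphi$ supported in $J$. The work has the form $c_0\delta^2+c_1\theta+c_2\theta^2$, and it vanishes at some $\theta=O(\delta^2)$.

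ii) In both cases, $e$ is supported in the time window and is $O(\delta)$-Lipschitz. On compact intervals, $y$ is $O(\delta)$-close in $C^1$ to $y^0=(\bar Y,0)$ or $y^0=(\bar Z,0)$, respectively.

Fix a smooth cutoff equal to one near the arc that $y^0$ traces during the window. Choose its compact support inside the stated set and away from points whose first block is zero. Outside a fixed compact interval $I$, the curve $y(t)$ misses this support. Since $\|y^0\|$ is a nonconstant exponential, $\|y(t)-y(t')\|\ge c|t-t'|$ on $I$ for small $\delta$, with $c>0$ fixed.

Put $\varpi(t)=\int_{-\infty}^t\langle e,\dot y\rangle$. This function vanishes outside the window, and
$$\varpi(t)-\varpi(t')-\langle e(t'),y(t)-y(t')\rangle=\int_{t'}^t\langle e(s)-e(t'),\dot y(s)\rangle ds=O(\delta|t-t'|^2).$$

We apply Whitney's extension theorem [15, Ch. VI, Thm. 4] in the following form. Suppose values and gradients prescribed on a compact set are bounded by $\epsilon$, the gradients are $\epsilon$-Lipschitz, and the first-order Taylor remainders are at most $\epsilon\|x-x'\|^2$. Then they have an extension of $C^{1,1}$ norm $O(\epsilon)$, with a constant depending only on the dimension.

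Extend $(\varpi,e)$ from $y(I)$ and multiply by the cutoff. The resulting function has gradient $e(t)$ at $y(t)$ for all $t$. ∎

**Theorem 1:** Under Assumptions 1–2, let the digraph be fixed and let $T_f>0$ be arbitrary. If $1<T_a<T^\star$, no linear algorithm is $(T_a,T_f)$-resilient.

*Proof:* Suppose that one is. Since $T^\star>1$, we have $\ell>0$. Choose $T>T_a$ and the constants (7) so that $T(T+1)/2<\chi'$. Lemma 3(2) gives a spiral with $b>\lambda(T_a-1)$. The proof has four steps.

*i) Choice of the transfer window.* After an attack, the growing block returns toward zero. We must ensure that it does not activate $\Pi_b$ again on the way.

Consider scalar quadratic costs centered at zero, with curvature $-\ell'$ at agent $i$ and $h$ at all other agents. Start from the state $e_i\otimes\operatorname{adj}(bI-A)B/n(b)$, and let $\rho_i(t,h)$ be the attack-free output of agent $i$. This function is entire in $(t,h)$. By (7), there is an interval of values $h\le L'$ for which the average curvature exceeds $\mu'$. For these values, (6) gives $\rho_i(t,h)\to0$.

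For $h=-\ell'$, the consensus component contributes $e^{bt}/N$ to $\rho_i$. No disagreement component has exponent $b$, because $b\notin\mathcal E$. Hence $\rho_i(t,-\ell')\not\to0$. By analyticity, the interval above contains $h_{i1},h_{i2}$ with $\rho_i(\cdot,h_{i1})\not\equiv\rho_i(\cdot,h_{i2})$. Put $H_i=\operatorname{diag}(h_{i1},h_{i2})$ and
$$\Gamma_i=\{0\}\cup\big\{(\rho_i(t,h_{i1}),\rho_i(t,h_{i2}))/\sqrt2:\ t\ge0\big\}.$$
The curve tends to zero and meets the diagonal only at isolated times. The compact set $\Gamma_i$ therefore meets $\bar Z([-1,0])$ in finitely many points. Choose $J$ and $\epsilon_0$ such that
$$\operatorname{dist}(\Gamma_i,\bar Z(J))\ge3\epsilon_0\quad\text{for all }i.$$

*ii) The attack and the costs.* For a period $P\ge T_f$, put $\tau=P/T_a$ and attack on each interval $[kP,kP+\tau)$. Then (4) holds with $T_0=\tau$ and $N_0=1$. Set
$$r_k=\big(\delta^2e^{b\tau-\lambda(P-\tau)}\big)^k,\qquad R_k=\delta e^{b\tau}r_k,\qquad Q=e^{(P-\tau)(\Omega+\lambda I)}.$$
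The matrix $Q$ is diagonal and unitary.

For an integer $k^*$, let the decision variable consist of the blocks $Y_0,Z_0,Y_1,\dots,Z_{k^*-1},Y_{k^*}$, in this order. Here $Y_k\in\mathbb C^m$ and $Z_k=(Z_{k1},\dots,Z_{kN})\in(\mathbb R^2)^N$. Define
$$\begin{aligned}f_i={}&\sum_{k\le k^*}F^{[r_k]}(Y_k)+\sum_{k<k^*}\Big[F_b(Z_{ki})+\frac12\sum_{j\ne i}Z_{kj}^TH_jZ_{kj}\Big]\\&+\sum_{k<k^*}r_k^2\,\Pi_a\Big(\frac{Y_k}{r_k},\frac{Z_{ki}}{r_k}\Big)+\sum_{k<k^*}R_k^2\,\Pi_b\Big(\frac{Z_{ki}}{R_k},\frac{QY_{k+1}}{R_k}\Big).\end{aligned} \tag{13}$$
The first line lies in $\mathcal F(-\ell',L')$, and its average over $i$ lies in $\mathcal F(\mu',L')$. In each sum of the second line, the terms involve disjoint variables. The gradient of that line is therefore $O(\delta)$-Lipschitz, uniformly in $k^*$ and $P$. Fix $\delta$ small enough for Lemma 4 and Assumption 2 to hold. Then $\nabla f_i(0)=0$ and $\theta^*=0$.

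Next fix $t_1\ge t_0$ with $\delta e^{bt_1}\ge1$. The period $P$ is chosen last, large and independent of $k^*$.

*iii) Propagation.* Call the terms in the second line of (13) *links*. A link is *idle* when its gradient vanishes at every agent's output. Since (5) acts coordinatewise, blocks interact only through links.

Start every agent with $Y_0$ following $\bar Y$ and all other states zero. We prove the following by induction on $k$:

- At time $kP$, every agent's $Y_k$ follows $r_k\bar Y(t-kP)$, and all later blocks have zero state.
- The link between $Z_{k-1}$ and $Y_k$ is idle on $[kP,kP+t_1]$.

Both statements hold for $k=0$. Assume them for some $k<k^*$, and measure time from $kP$. Solutions are unique, so it suffices to exhibit the motion on each interval.

On $[0,t_1]$, the agents are isolated, and the blocks from $Y_k$ onward form a closed system. At agent $i$, the pair $(Y_k,Z_{ki})/r_k$ performs the motion of Lemma 4(1). Since $Z_{ki}/R_k$ is arbitrarily small for large $P$, later links stay idle. At time $t_1$, the block $Z_{ki}$ follows $R_k\bar Z(t-\tau)$.

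On $[t_1,\tau]$, the pair $(Z_{ki},QY_{k+1})/R_k$ performs the motion of Lemma 4(2), with time shifted by $\tau$. The costs match, because (10) gives
$$F^{[r_{k+1}]}(Y)=R_k^2F^{[\delta]}(QY/R_k).$$
The preceding link is idle whatever $Y_k$ does, since $\|Z_{ki}\|\ge r_k$. The following link is also idle, since either $Y_{k+1}^{(2)}=0$ or
$$\|Y_{k+1}\|/r_{k+1}\ge e^{\lambda(P-\tau)}|\bar Y^{(1)}(0)|\ge2.$$
At time $\tau$, every agent's $Y_{k+1}$ follows $r_{k+1}\bar Y(t-P)$. The block $Z_{ki}$ follows $R_k\bar Z(t-\tau)$ at agent $i$ and has zero state at the other agents.

On $[\tau,P+t_1]$, we show that the link between $Z_k$ and $Y_{k+1}$ stays idle. Suppose there is a first time at which some agent $i$ has $\operatorname{dist}(Z_{ki}/R_k,\bar Z(J))\le\epsilon_0$. Until then, $Z_k$ obeys a linear network system whose quadratic costs satisfy Assumption 2. Its only additional input comes from the preceding link and has size $O(r_k)$.

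Every subinterval of $[\tau,P+t_1]$ contains at most one attack, of length at most $t_1$. Applying (6) with $T_0=t_1$ and $N_0=1$ bounds the free and impulse responses of this system by a decaying exponential, uniformly in $P$. This applies to the impulse response because the input directions lie in $\mathcal X$. The forced response is thus $O(r_k)$.

The free response of $Z_{ki}/R_k$ at agent $i$ lies in $\Gamma_i$ on $[\tau,P]$, and it is $O(e^{-\eta(P-\tau)})$ on $[P,P+t_1]$. For large $P$, it follows that $Z_{ki}/R_k$ stays within $\epsilon_0$ of $\Gamma_i$. Its distance from $\bar Z(J)$ is then at least $2\epsilon_0$, so the supposed first time does not exist.

Consequently, the blocks from $Y_{k+1}$ onward form a closed system on $[\tau,P]$. In these blocks all agents have the same state, and $\nabla\Pi_a(\bar Y(t-P),0)=0$. The coupling terms vanish, so $Y_{k+1}$ keeps following $r_{k+1}\bar Y(t-P)$ and later blocks stay at zero. This completes the induction.

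*iv) Contradiction.* Since $b>\lambda(T_a-1)$, we have $r_1\ge2$ for large $P$. Hence $\|y_i(k^*P)\|\ge2^{k^*}$. The attack and $\|\xi(0)\|$ do not depend on $k^*$, which contradicts (6). ∎

**Remark 1:** The restriction to (5) matters. On a fixed digraph, agents that detect a total blackout can freeze their states and tolerate any $T_a>1$. Theorem 1 identifies when a design must leave the class (5) or use knowledge of $T_0$.

### B. Lower Bound for Quadratic Costs

The dimension in (13) grows with the horizon. For a smaller range of $T_a$, two dimensions suffice.

**Theorem 2:** Under Assumptions 1–2, let the digraph be fixed, $T_f>0$ and $1<T_a<\sqrt\chi$. For every exact linear algorithm, there are quadratic costs with $q=2$ and an attack satisfying (4), for some $T_0,N_0$, under which the state grows exponentially from an admissible initial condition. If $\phi(s)=-s/\gamma$ with $\gamma>0$, as for gradient-flow designs, the same holds for $1<T_a<1+\ell/\mu$.

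*Proof:* i) Choose the constants (7) sufficiently close to $\mu,L,\ell$. By Lemma 3(1), infinitely many $a$ satisfy
$$\phi(a)\in[\mu',L'],\qquad b+(T_a-1)\operatorname{Re}a>0. \tag{14}$$
For $\phi=-s/\gamma$, this holds in the larger range as well: take $b=\gamma\ell'$ and $a$ slightly below $-\gamma\mu'$.

Give agent $i$ the quadratic cost centered at zero with Hessian
$$\begin{pmatrix}\phi(a)&\epsilon\\ \epsilon&h_i\end{pmatrix},\qquad h_1=-\ell',\quad h_i=L'\ (i>1).$$
Assumption 2 holds for small $\epsilon$. Restricted to admissible states, the closed-loop matrices are
$$M_\sigma(\epsilon)=\begin{pmatrix}M'_\sigma&\epsilon G_\sigma\\ \epsilon G_\sigma&M''_\sigma\end{pmatrix},\qquad G_\sigma=I\otimes BC+\sigma\mathcal L\otimes EC.$$
The matrices $M''_\sigma$ do not depend on $a$. If $b\in\operatorname{spec}M''_1$, the theorem holds without any attack, so assume otherwise.

ii) Take $a\notin\mathcal E\cup\operatorname{spec}M''_1$. Then $a$ is a simple eigenvalue of $M_1(0)$. Both $M'_0$ and $M'_1$ have the right and left eigenvectors
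$$v=\mathbf 1\otimes\frac{\operatorname{adj}(aI-A)B}{n(a)},\qquad w^T=\mathbf 1^T\otimes\frac{C\operatorname{adj}(aI-A)}{n(a)}.$$
They satisfy $G_\sigma v=\mathbf 1\otimes B=:\tilde v$ and $w^TG_\sigma=\mathbf 1^T\otimes C=:\tilde w^T$.

Put $S=(aI-M''_1)^{-1}$. The perturbed eigenvalue $a_\epsilon$ of $M_1(\epsilon)$ has analytic eigenvectors
$$v_\epsilon=\big(v+O(\epsilon^2),\ \epsilon S\tilde v+O(\epsilon^3)\big),\qquad w_\epsilon^T=\big(w^T+O(\epsilon^2),\ \epsilon\tilde w^TS+O(\epsilon^3)\big).$$
On a small circle around $b$, expansion of the resolvent gives
$$w_\epsilon^T(sI-M_0(\epsilon))^{-1}v_\epsilon=\frac{c(\epsilon)}{s-a}+\epsilon^2\,\tilde w^T\Big(S+\frac I{s-a}\Big)(sI-M''_0)^{-1}\Big(S+\frac I{s-a}\Big)\tilde v+O(\epsilon^3).$$
The eigenvalue $b$ of $M''_0$ is simple. If $P_b$ is its spectral projection, the coefficient of $\epsilon^2$ has residue
$$\tilde w^T\Big(S+\frac I{b-a}\Big)P_b\Big(S+\frac I{b-a}\Big)\tilde v$$
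at $b$. This is a rational function of $a$. It has a double pole at $a=b$, because $S$ is regular there and $\tilde w^TP_b\tilde v=1/\phi'(b)\ne0$. We can therefore choose $a$ in (14) so that it is nonzero.

For small $\epsilon\ne0$, the matrix $M_0(\epsilon)$ then has an eigenvalue $b_\epsilon$ near $b$ such that the two spectral projections satisfy $\operatorname{tr}(P_{b_\epsilon}P_{a_\epsilon})\ne0$.

iii) The function $\operatorname{tr}\big(e^{(1-\alpha)PM_1(\epsilon)}e^{\alpha PM_0(\epsilon)}\big)$ is an exponential polynomial in $P$. For all but finitely many $\alpha$, distinct pairs of eigenvalues give distinct exponents. The exponent $\alpha b_\epsilon+(1-\alpha)a_\epsilon$ then has a nonzero coefficient.

Choose such an $\alpha$ just below $1/T_a$. By (14), this exponent has positive real part, so the trace is unbounded as $P\to\infty$. For some $P\ge T_f$, the attack with period $P$ and duty cycle $\alpha$ thus gives a period map of spectral radius above one. ∎

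### C. A Distributed Strategy Matching Both Bounds

Take $\kappa=2$ for general costs and $\kappa=1$ for quadratic costs. With $s_i=\nabla f_i(y_i)-z_i$, consider (1) together with
$$\begin{aligned}\dot p_i&=\beta\varepsilon v_i-\beta\sigma\textstyle\sum_j\mathcal L_{ij}p_j,\\ \dot v_i&=-\beta\varepsilon\big[(1+\kappa)\lambda v_i+\Lambda(\varrho_i-p_i)\big]-\beta\sigma\textstyle\sum_j\mathcal L_{ij}v_j,\\ \dot\varrho_i&=\beta\varepsilon\gamma\big[s_i-\Lambda(\varrho_i-p_i)\big]-\beta\sigma\textstyle\sum_j\mathcal L_{ij}\varrho_j,\\ \dot z_i&=\beta\sigma\textstyle\sum_j\mathcal L_{ij}s_j,\qquad \sum_iz_i(0)=0.\end{aligned} \tag{15}$$
This is a linear algorithm with positive parameters $\beta,\varepsilon,\gamma,\lambda,\Lambda$. For $\zeta=(p,v,\varrho)$, its single-agent vector field is
$$\Phi_f(\zeta)=\Big(v,\ -(1+\kappa)\lambda v-\Lambda(\varrho-p),\ \gamma\big[\nabla f(\varrho)-\Lambda(\varrho-p)\big]\Big).$$

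**Lemma 5:** Suppose $T_a(T_a+\kappa-1)/\kappa>\chi$. There are $\Lambda,\lambda,\gamma$ and positive rates with $1+\lambda_b/\lambda_a<T_a$ for which the following holds. Let $\nabla f(0)=0$, with $f$ quadratic if $\kappa=1$.

(1) If $f\in\mathcal F(\mu,L)$, there is $V_a$ with $\langle\nabla V_a,\Phi_f\rangle\le-2\lambda_aV_a$.

(2) If $f\in\mathcal F(-\ell,L)$, there is $V_b$ with $\langle\nabla V_b,\Phi_f\rangle\le2\lambda_bV_b$.

Both functions are $C^1$, comparable to $\|\zeta\|^2$, and have gradient $O(\|\zeta\|)$, uniformly in $f$ and $q$.

*Proof:* Put $\mu_\Lambda=\mu\Lambda/(\Lambda-\mu)$ and $\ell_\Lambda=\ell\Lambda/(\Lambda+\ell)$. As $\Lambda\downarrow L$, we have $1+\ell_\Lambda/\mu_\Lambda\to\chi$. We can therefore choose $T\in(1,T_a)$, $\Lambda>L$ and $\lambda>0$ such that
$$\kappa\lambda^2<\mu_\Lambda,\qquad \ell_1:=\lambda^2(T-1)(T+\kappa)\ge\ell_\Lambda.$$
Put $b=(T-1)\lambda$, so that $\ell_1=b(b+(1+\kappa)\lambda)$.

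Assume $f(0)=0$ and define $\tilde f(p)=\max_y\{f(y)-\frac\Lambda2\|y-p\|^2\}$. The maximizer $y(p)$ is Lipschitz, $y(0)=0$, and $\nabla\tilde f(p)=\Lambda(y(p)-p)$. A function of curvature at least $m$ is a supremum of quadratics of curvature $m$, and the transform sends each of these to a quadratic of curvature $m\Lambda/(\Lambda-m)$. Hence $\tilde f$ has curvature at least $\mu_\Lambda$ in case (1) and at least $-\ell_\Lambda$ in case (2).

Let $e=\varrho-y(p)$ and $V_0=\tilde f(p)-f(\varrho)+\frac\Lambda2\|\varrho-p\|^2$. Then $V_0$ is comparable to $\|e\|^2$. Along $\Phi_f$,
$$\dot V_0\le\Lambda\|e\|\|v\|-\gamma(\Lambda-L)^2\|e\|^2,\qquad \dot v=-(1+\kappa)\lambda v-\nabla\tilde f(p)-\Lambda e.$$

In case (1), $\psi=\tilde f-\frac12\kappa\lambda^2\|p\|^2$ is strongly convex. It satisfies $\kappa\langle\nabla\psi,p\rangle\ge2\psi$, by convexity if $\kappa=2$ and by homogeneity if $\kappa=1$. For $V_1=\frac12\|v+\kappa\lambda p\|^2+\psi(p)$,
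$$\begin{aligned}\dot V_1&=-\lambda\|v+\kappa\lambda p\|^2-\kappa\lambda\langle\nabla\psi,p\rangle-\Lambda\langle e,v+\kappa\lambda p\rangle\\&\le-2\lambda V_1+O\big(\|e\|\sqrt{V_1}\big).\end{aligned}$$

In case (2), let $V_2=\frac12\|v\|^2+\tilde f(p)+\ell_1\|p\|^2$, which is at least $\frac12(\|v\|^2+\ell_1\|p\|^2)$. Then
$$\begin{aligned}\dot V_2&=b\big(\|v\|^2+\ell_1\|p\|^2\big)-\frac{\ell_1}b\|v-bp\|^2-\Lambda\langle e,v\rangle\\&\le2bV_2+O\big(\|e\|\sqrt{V_2}\big).\end{aligned}$$

Take $V_a=V_0+V_1$ and $V_b=V_0+V_2$. By Young's inequality, large $\gamma$ makes $\lambda_a$ and $\lambda_b$ arbitrarily close to $\lambda$ and $b$. Since $1+b/\lambda=T<T_a$, the lemma follows. ∎

**Theorem 3:** Under Assumptions 1–2, let $T_a>T^\star$. The parameters of (15) can be chosen to make it $(T_a,T_f)$-resilient:

(1) for any prescribed $T_f>0$ and any prescribed rate $\eta$, if every digraph is strongly connected;

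(2) for all sufficiently large $T_f$, in general.

With suitable $K_i$, the whole state converges exponentially in mean square for arbitrary $x_i(0)$. If only quadratic costs are allowed, the same conclusions hold for $T_a>\sqrt\chi$.

*Proof:* Take the parameters of Lemma 5. Fix $0<\lambda_a'<\lambda_a$ and $\lambda_b'>\lambda_b$ such that
$$\eta_0:=\lambda_a'-(\lambda_a'+\lambda_b')/T_a>0.$$
Shift $p_i$ and $\varrho_i$ by $\theta^*$, and shift $z_i$ by $\nabla f_i(\theta^*)$. We may then assume $\theta^*=0$ and $\nabla f_i(0)=0$. The shift preserves $\sum_iz_i=0$, and its size is bounded by a constant times the norm of the original gradients at zero. First let $\beta=1$ and $\tilde x(0)=0$.

*i) The random network.* Along $\dot x=-\mathcal L(t)x$ on $\mathbf 1^\perp$, balance gives $\partial\|x\|^2=-\sum_{i,j}a_{ij}(t)(x_i-x_j)^2$, where $a_{ij}$ are the edge weights. With positive probability, the chain visits every mode within unit time, and the norm of every $x\ne0$ then strictly decreases. Compactness and the Markov property give mean-square exponential stability. The quadratic forms $x^T\mathsf P_px=\mathbb E_{p,x}\int_0^\infty\|x(t)\|^2dt$ are therefore positive definite on $\mathbf 1^\perp$, where they satisfy
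$$-\mathcal L_p^T\mathsf P_p-\mathsf P_p\mathcal L_p+\sum_{p'}\gamma_{pp'}\mathsf P_{p'}\le-I.$$
If every digraph is strongly connected, one multiple of the identity can replace all the $\mathsf P_p$.

*ii) Between attacks.* Let $\bar\zeta$ be the average of the $\zeta_i$. Put $\tilde\zeta_i=\zeta_i-\bar\zeta$ and $\tilde s_i=\nabla f_i(\bar\varrho)-\nabla\bar f(\bar\varrho)-z_i$. Both families sum to zero, and $\|(\bar\zeta,\tilde\zeta,\tilde s)\|$ is comparable to $\|\xi\|$. Almost everywhere,
$$\begin{aligned}\dot{\bar\zeta}&=\varepsilon\Phi_{\bar f}(\bar\zeta)+\varepsilon O(\|\tilde\zeta\|),\\ \dot{\tilde\zeta}&=-\mathcal L\tilde\zeta+\varepsilon O(\|\xi\|),\\ \dot{\tilde s}&=-\mathcal L\tilde s+O(\|\tilde\zeta\|)+\varepsilon O(\|\xi\|).\end{aligned}$$
Let $\mathcal W_a=V_a(\bar\zeta)+\tilde s^T\mathsf P_r\tilde s+c\,\tilde\zeta^T\mathsf P_r\tilde\zeta$, with $V_a$ built from $\bar f$. For a large fixed $c$, its drift, including the Markov jumps, is at most
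$$-2\varepsilon\lambda_aV_a-\tfrac12\big(\|\tilde s\|^2+\|\tilde\zeta\|^2\big)+\varepsilon\,O\big(\|\xi\|(\|\tilde s\|+\|\tilde\zeta\|)\big).$$
The last term is at most $\frac14(\|\tilde s\|^2+\|\tilde\zeta\|^2)+O(\varepsilon^2\|\xi\|^2)$. Fix $\varepsilon$ so small that the drift is at most $-2\varepsilon\lambda_a'\mathcal W_a$.

*iii) During attacks.* Here $z$ is constant, and $\dot\zeta_i=\varepsilon\Phi_{f_i}(\zeta_i)+\varepsilon O(\|z_i\|)$. Let $\mathcal W_b=\sum_iV_{b,i}(\zeta_i)+c'\|z\|^2$, with $V_{b,i}$ built from $f_i$. For large $c'$, Young's inequality gives $\dot{\mathcal W}_b\le2\varepsilon\lambda_b'\mathcal W_b$.

*iv) Frequency and duration.* There is $\vartheta\ge1$ with $\vartheta^{-1}\mathcal W_a\le\mathcal W_b\le\vartheta\mathcal W_a$. Let $\mathcal W$ be the currently active function, and let $j(t)$ count the switches of $\sigma$. The process
$$\vartheta^{-j(t)}\exp\big(2\varepsilon\lambda_a't-2\varepsilon(\lambda_a'+\lambda_b')|\Xi_a(0,t)|\big)\,\mathcal W(t)$$
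is a nonnegative local supermartingale. The bounds (4) hold on every sample path, so
$$\mathbb E\,\mathcal W(t)\le\varsigma_0e^{-2\eta t}\,\mathbb E\,\mathcal W(0),\qquad \eta=\varepsilon\eta_0-\frac{\log\vartheta}{T_f}.$$
All constants are independent of $q$ and of the costs. This proves (2).

In case (1), the Lyapunov functions do not depend on the mode. Increasing $\beta$ then multiplies both rates by $\beta$ and leaves $\vartheta$ unchanged. Hence $\eta=\beta\varepsilon\eta_0-(\log\vartheta)/T_f$ can be made arbitrarily large.

Finally, a nonzero $\tilde x$ adds $O(\|\xi\|\|\tilde x\|)$ to both drifts. Place the spectrum of each $A_i-B_iK_i$ to the left of $-\beta\varepsilon\lambda_a$. Add the same large multiple of a quadratic Lyapunov function for (2) to $\mathcal W_a$ and $\mathcal W_b$. This absorbs the extra term with an arbitrarily small loss of rate and no increase in $\vartheta$. ∎

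**Corollary 1:** Under Assumptions 1–2, on every fixed digraph and for every $T_f>0$, the answer to Problem 1 is $T^\star$.

**Remark 2:** The algorithm of [1] reduces to $\dot\varrho_i=-\nabla f_i(y_i)$ during attacks. If some $\nabla f_i(\theta^*)\ne0$ and attacks of a fixed positive length recur, its outputs cannot converge to $\theta^*$. The exactness claim of [1, Thm. 1] therefore needs an additional hypothesis, and we have not used it. In (15), the correction $z_i$ stays active during attacks.

**Remark 3:** Some initial constraint, such as $\sum_iz_i(0)=0$, is unavoidable in the class (5). On a fixed digraph, take costs $\frac\mu2y^2+c_iy$ with $\sum_ic_i=0$ and $c_1\ne0$, and periodic attacks of unit length. The outputs that agent 1 can produce in isolation on $[0,1]$ form a finite-dimensional affine space. Resilience puts zero in its closure, hence in the space. By analyticity, some state keeps that output at zero forever. If every agent is given this state and the cost $f_1$, the network stays at zero, which is not optimal.

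## IV. Numerical Illustration

Let $\ell=L$ and $N\ge3$, so that $\chi=(1+L/\mu)/2$. The table evaluates the critical duty cycles $1/T_a$ on a fixed digraph from the formulas above.

| $L/\mu$ | Gradient-flow designs, at most | Optimal, general costs | Optimal, quadratic costs |
|---|---|---|---|
| $10$ | 9.1% | 35.0% | 42.6% |
| $10^2$ | 0.99% | 10.5% | 14.1% |
| $10^4$ | 0.01% | 1.00% | 1.41% |

As $\chi\to\infty$, allowing non-quadratic costs reduces the critical duty cycle by a factor tending to $\sqrt2$.

## V. Conclusion

For identical linear time-invariant algorithms whose coupling is deleted during attacks, the duration threshold on a fixed, strongly connected, balanced digraph is the positive root of $T_a(T_a+1)/2=\chi$. It does not depend on the topology or on the attack frequency, and no increase in controller order lowers it. For quadratic costs in dimension at least two, the stability threshold is $\sqrt\chi$. The boundary values of $T_a$, the exact threshold for non-quadratic costs in a fixed dimension, and a matching lower bound for each individual Markovian network remain open.

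## References

[1] Z. Feng and G. Hu, "Attack-resilient distributed convex optimization of linear multi-agent systems against malicious cyber-attacks over random digraphs," arXiv:2105.02423, 2021.

[2] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] X.-F. Wang, A. R. Teel, K.-Z. Liu, and X.-M. Sun, "Stability analysis of distributed convex optimization under persistent attacks: A hybrid systems approach," *Automatica*, vol. 111, 2020.

[4] D. Wang, X. Fang, Y. Wan, J. Zhou, and G. Wen, "Distributed optimization algorithms for MASs with network attacks: From continuous-time to event-triggered communication," *IEEE Trans. Netw. Sci. Eng.*, 2022.

[5] L. Xu, X. Yi, Y. Shi, K. H. Johansson, T. Chai, and T. Yang, "Distributed nonconvex optimization with event-triggered communication," *IEEE Trans. Autom. Control*, vol. 69, 2024.

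[6] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

[7] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[8] J.-F. Aujol, C. Dossal, and A. Rondepierre, "Convergence rates of the heavy ball method for quasi-strongly convex optimization," *SIAM J. Optim.*, vol. 32, 2022.

[9] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

[10] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[11] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

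[12] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912, 2026.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.
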